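# Which Actions Are Symmetric? Optimal and Equilibrium Play in Repeated Coordination Games

Claude

*Autonomous unpublished manuscript*

This paper asks which definitions of symmetric actions make optimal play without a common language self-enforcing, in discounted two-person games with identical preferences and identified positions. Crawford and Haller's (1990) definition works for one stage but for no longer horizon: a 14 × 8 example contradicts their equilibrium theorem as stated. We consider all definitions that lie between theirs and Nash's and respect payoffs and precedent. Among those that find no new distinctions when independent copies of a game are combined, only Nash's works for two or more stages. Without this last restriction, and for a fixed rational discount factor, some polynomial-time definition works for the infinite horizon if and only if graph isomorphism is decidable in polynomial time.

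KEYWORDS: Coordination, focal points, graph isomorphism, repeated games, symmetry.

## 1. INTRODUCTION

PLAYERS WITH THE SAME PREFERENCES can fail to cooperate if they have no agreed way to refer to their actions. Crawford and Haller (1990) modeled this difficulty by requiring *symmetric* actions to be played with equal probability until history tells them apart. They called strategies that meet the requirement *attainable*. Their Theorem 1 states that an attainable combination that is optimal after every history is a subgame-perfect equilibrium of the unrestricted game.

The theorem can be read as saying that nobody gains by noticing more than his partner. A deviating player is free to distinguish actions that the theory treats as alike, yet he is supposed to find this useless. Whether he does should depend on what "alike" means, and there is more than one candidate. For Nash (1951), two actions are symmetric if a payoff-preserving relabeling of the whole game carries one to the other. Crawford and Haller's definition is recursive: two actions are symmetric if their payoffs agree up to a rearrangement of the partner's symmetric actions. It groups more actions together and is easy to compute. Between the two lie definitions that reflect ever more careful inspection of the payoff matrix. This paper asks which of them make the theorem true.

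We study two-person games with identical preferences, identified positions, and a discount factor strictly between zero and one. A definition of symmetry, or *rule*, must respect payoffs and precedent, and must not separate actions that are symmetric in Nash's sense. With one stage, every rule makes the theorem true. With two or more stages, Crawford and Haller's rule makes it false.

Our main result shows that this failure is general. Call a rule *stable* if it finds no new distinctions when independent copies of a game are combined into a larger game. Crawford and Haller's rule is stable, as are Nash's and the rules given by the Weisfeiler–Leman hierarchy of isomorphism tests. For every horizon of at least two stages, Nash's is the only stable rule under which optimal play is always an equilibrium. A second result dispenses with stability: any rule that makes the theorem true for the infinite horizon can be used to decide graph isomorphism.

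The difference between one stage and two is the possibility of teaching. A player who sees a distinction that his partner misses cannot use it immediately. He can, however, use it to choose a precedent from which even his less observant partner will draw a useful conclusion.

Section 2 shows how this happens in an example. Section 3 defines rules and stability. Section 4 characterizes Nash's rule, Section 5 takes up computation, and Section 6 discusses related work.

## 2. AN EXAMPLE

Seven sites are joined by seven roads, which form a triangle and a square. Row chooses a site or a road. Column chooses a site or waits. Their common payoff is given by the following table.

| | Column chooses a site | Column waits |
|---|---|---|
| **Row chooses a site** | 1 if the sites agree, −1 otherwise | −1 |
| **Row chooses a road** | −2 if the site is an end of the road, −1 otherwise | 0 |

The game is played for $T\ge2$ stages, possibly infinitely many, with discount factor $a\in(0,1)$. Positions are distinguished, since Row has fourteen actions and Column has eight.

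Crawford and Haller's Appendix divides the actions into the largest possible cells with the following property: two actions in a cell have the same payoffs, up to order, against each of the partner's cells. Every road has two ends and every site lies on two roads. There are therefore just four cells: Row's sites, Row's roads, Column's sites, and waiting. An attainable strategy must give all seven roads the same probability in the first stage.

Crawford and Haller do not specify how the cells evolve in general, and the details do not matter here. We assume only three things:

- The cells keep the property just described.
- An action that has been played is *labeled*, meaning that it is alone in its cell.
- Two actions share a cell whenever one is carried to the other by a payoff-preserving relabeling that fixes all actions played so far.

Let $F=a+\dots+a^{T-1}$ be the value of receiving 1 in every stage but the first. Suppose that Row opens with a road and Column waits. The road's ends are the only sites against which it pays −2, so they are separated from Column's other actions. The two neighboring roads are the only ones that pay −2 against exactly one of those ends, so they are separated from Row's other actions.

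If the road is in the triangle, the opposite site is the only one that lies on both neighbors. It is therefore labeled for Column, and hence for Row. The players can meet there from the second stage on, and obtain $F$.

If the road is in the square, reflecting the square and rotating the triangle fixes the road and moves every site. Column must then give each site probability at most one-half, so the expected second-stage payoff is at most zero. The players can get zero by having Row play a neighboring road while Column waits. This also labels the end that the two roads share, where they can meet thereafter. They obtain $F-a$.

Opening with a random road and a wait thus yields $F-4a/7$. Opening with sites on both sides yields at most $F-5/7$, and the other two openings yield at most $F-1$. Every optimal attainable combination therefore opens with a random road and a wait, and earns $F$ when the road is in the triangle. Row can raise his payoff by $4a/7$ by choosing a triangle road and then returning to his prescribed strategy. *No optimal attainable combination is a Nash equilibrium.*

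The step that fails in Crawford and Haller's proof is the assertion that any deviation can be replaced by an attainable one with the same consequences. When cells are orbits of a group of relabelings, such a replacement is obtained by averaging. Here no relabeling turns a triangle road into a square road. The two are equally good as actions but not as precedents. (The cells in the examples that Crawford and Haller solve are orbits, so those solutions are unaffected.)

One might respond by refining the definition just enough to tell triangles from squares. We shall see that, among stable definitions, no such partial repair succeeds.

## 3. RULES OF SYMMETRY

This section describes the definitions of symmetry to be compared and the two properties used to compare them.

A *game* is a finite matrix $u$ of common payoffs, with row set $A$ and column set $B$, in which no two rows and no two columns are identical. Positions are identified throughout. The game is repeated in stages $0,\dots,T-1$, where $1\le T\le\infty$, with discount factor $a\in(0,1)$. Both players observe and recall the history $h$, the sequence of action pairs played so far.

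A *partition* divides $A\cup B$ into cells, each contained in $A$ or in $B$. Following Crawford and Haller, it is *compatible* with a matrix if any two actions in a cell have the same multiset of entries against each of the partner's cells. Two actions in a cell then have the same multiset of entries against any union of the partner's cells. In particular, they have the same multiset of entries overall, and the same entry against any labeled action. The join of compatible partitions is compatible, so every partition has a coarsest compatible refinement. It can be found in polynomial time by repeatedly splitting cells.

A *symmetry* of $u$ is a permutation $g$ of $A\cup B$ that preserves $A$ and $B$ and satisfies $u(gi,gj)=u(i,j)$. Let $G_h$ be the group of symmetries that fix every action played in $h$.

A *rule* $N$ assigns a partition $N(u,h)$ to each game and finite history, subject to three conditions:

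**(R1)** $N(u,h)$ is compatible with $u$.

**(R2)** Every action played in $h$ is labeled, and the partition is refined, possibly trivially, as the history lengthens.

**(R3)** Every element of $G_h$ maps each cell of $N(u,h)$ to itself.

The partition at the empty history is the *initial* partition. *Nash's rule* takes the cells to be the orbits of $G_h$; it is the finest rule. *Crawford and Haller's rule* takes the coarsest compatible partition in which the played actions are labeled; it is the coarsest rule, and its initial cells are their classes of symmetric actions.

Given a rule, a behavior strategy is *attainable* if at each history it gives equal probabilities to actions in the same cell. Let $V(h)$ be the highest attainable continuation payoff at $h$, with $V=0$ once the game has ended. Define the *reduced matrix*

$$W_h(i,j)=u(i,j)+aV(h,i,j).$$

An attainable mixed action is a mixture of uniform distributions on cells. Dynamic programming therefore gives

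$$V(h)=\max_{R,C}\ \frac{1}{|R||C|}\sum_{i\in R,\ j\in C}W_h(i,j),\tag{1}$$

where $R$ and $C$ range over the row and column cells of $N(u,h)$. An attainable combination is *subgame-optimal* if it earns $V(h)$ after every $h$. Equivalently, every pair of cells that it uses at a history attains the maximum in (1).

Fix $a$ and $T$. A rule is *self-enforcing* if, in every game, every subgame-optimal attainable combination is a subgame-perfect equilibrium of the unrestricted repeated game. It is *weakly self-enforcing* if, in every game, at least one such combination is a Nash equilibrium.

The second property links a rule's verdicts in different games. Given a game $u$ and a compatible partition $P$, a *compound game* over $(u,P)$ is built from two independent copies of $u$. Each player has finitely many *options*. An option specifies, for each copy, either nothing or one cell of $P$, which may be a cell of rows or of columns. An action consists of an option together with one element of each cell that it specifies.

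The payoff in a compound game may depend in any way on the two options and, for each copy in which both players name an element, on the *relation* between those elements. If one is a row and the other a column, the relation is their payoff in $u$. Otherwise it is whether they are equal. Bordering $u$ with a constant row and column is a simple case. So is playing two copies side by side and adding the payoffs.

A rule $N$ is *stable* if, for every $u$ and $h$ and every compound game over $(u,N(u,h))$ without identical actions, actions with the same option lie in a single initial cell. Thus players who cannot tell the members of a cell apart do not learn to do so merely because those members reappear, on equal terms, in a larger game.

Crawford and Haller's rule is stable. For $x$ in a cell $R$, the multiset of relations between $x$ and the members of a cell $R'$ depends only on $R$ and $R'$. The actions with a given option form a product over the copies. The partition into options is therefore compatible, and the coarsest compatible partition is at least as coarse. Nash's rule is stable because $G_h\times G_h$ acts by symmetries of the compound game, transitively on each option.

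## 4. SELF-ENFORCING RULES

The following theorem answers our question for stable rules.

THEOREM 1: *Fix $a\in(0,1)$. If $T=1$, every rule is self-enforcing. If $2\le T\le\infty$, Nash's rule is self-enforcing, and every stable, weakly self-enforcing rule coincides with it in every game and at every history.*

REMARKS: The positive statements are what Crawford and Haller's argument establishes; the new part is uniqueness. Its proof invokes self-enforcement only in games that have two strict equilibria and payoff-distinguished positions, which are coordination games in their sense. The Appendix shows that each level of the Weisfeiler–Leman hierarchy gives a stable rule different from Nash's. None of these rules is therefore weakly self-enforcing, even for two stages.

The proof uses three lemmas. The first gives a sufficient condition for self-enforcement.

LEMMA 1: *If $N(u,h)$ is compatible with $W_h$ at every history of length less than $T$, then every subgame-optimal attainable combination in $u$ is a subgame-perfect equilibrium.*

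PROOF: At $h$, the partner's mixed action is constant on cells. By compatibility, all of a player's actions in a given cell yield the same expected value of $W_h$ against it. A one-stage deviation to any action is therefore worth the same as the attainable deviation to the uniform distribution on its cell, which is at most $V(h)$. The one-stage deviation principle completes the proof. *Q.E.D.*

The second lemma isolates the incentive to teach. Put $L=2/(1-a)$. In a *probing game*, one player has a nonempty set of *probes* and the other has an action called *wait*. Each player also has two *prize actions*, indexed 0 and 1, and may have further actions. A probe against wait pays 0. Prize actions with the same index pay 1. Every other outcome pays at most $-L$.

By (R1), wait is always labeled, the probes form a union of cells, and so does each player's pair of prize actions. If one prize action is labeled, all four are; we then call the history *solved*. A history is *safe* if it consists entirely of probes against wait.

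LEMMA 2: *Fix a rule and a probing game. Let $\tau$ be the least length of a solved safe history, and suppose $1\le\tau<T$. If a subgame-optimal attainable combination is a Nash equilibrium, then with probability one its first $\tau$ stages form a solved safe history.*

PROOF: The players can always keep probing and waiting, so $0\le V\le1/(1-a)$. At a solved history they can obtain 1 in every remaining stage, and a subgame-optimal combination does so.

At an unsolved history, a cell of probes against wait gives $W_h$ a nonnegative average. Any other pair of cells has average stage payoff at most $(1-L)/2$, and so gives $W_h$ an average of at most

$$\frac{1-L}{2}+\frac{a}{1-a}=-\frac12 .$$

A subgame-optimal combination therefore probes and waits at every unsolved history. Its first $\tau$ stages are safe. If they leave the game unsolved with probability $\pi$, its payoff is at most

$$\sum_{t=\tau}^{T-1}a^t-\pi a^\tau .$$

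The player with the probes can instead play a shortest solving sequence, during which his partner waits, and then return to his prescribed strategy. This yields $\sum_{t=\tau}^{T-1}a^t$. Equilibrium requires $\pi=0$. *Q.E.D.*

We now construct a probing game that tests whether the members of a cell are really alike. Let $v$ be a game, let $P$ be the partition that $N$ assigns to it at some history, and let $Z$ be a row cell with at least two elements. In the *twin game* $\Gamma(v,P,Z)$:

- Row's actions are wait, prize actions $r_0,r_1$, and the pairs $(b,i)$ with $b\in\{0,1\}$ and $i$ a row of $v$.
- Column's actions are probes $[z_0,z_1]\in Z\times Z$, prize actions $c_0,c_1$, and the pairs $(b,j)$ with $b\in\{0,1\}$ and $j$ a column of $v$.

Let $\kappa$ assign distinct numbers below $-L$ to the payoffs of $v$, the cells of $P$, and an extra symbol $*$. For $b=0,1$, the payoffs are as follows.

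| Row | Column | Payoff |
|---|---|---|
| wait | any probe | $0$ |
| $r_b$ | $c_b$ | $1$ |
| $(b,i)$ | $(b,j)$ | $\kappa(v(i,j))$ |
| $(b,i)$ | $c_b$ | $\kappa(\text{cell of }i)$ |
| $r_b$ | $(b,j)$ | $\kappa(\text{cell of }j)$ |
| $(b,z_b)$ | $[z_0,z_1]$ | $\kappa(*)$ |

Every other outcome pays $-L$. Thus each prize is tied to one copy of $v$, and a probe marks one row in each copy. The twin game has no identical actions. It is a compound game over $(v,P)$ in which the probes make up one option, specifying $Z$ in both copies.

LEMMA 3: *Let $T\ge2$, and let $N$ be stable and weakly self-enforcing. For $z_0,z_1\in Z$, let $P'$ be the partition that $N$ assigns to $\Gamma(v,P,Z)$ after the single outcome $(\text{wait},[z_0,z_1])$. Then:*

*(i) $\{(0,z_0),(1,z_1)\}$ is a cell of $P'$;*

*(ii) if $(b,x)$ and $(b',x')$ share a cell of $P'$, then $x$ and $x'$ share a cell of $P$.*

PROOF: Exchanging the two copies, the prize indices, and the coordinates of each probe is a symmetry. It fixes wait and every probe $[z,z]$. By (R3), the empty history is unsolved, and it remains unsolved after any probe $[z,z]$.

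Suppose some other probe solved the game. Then $\tau=1$, and by Lemma 2 some subgame-optimal combination would open with solving probes only. But stability puts all probes in one initial cell, so that combination would play $[z,z]$ with positive probability. Hence no single probe solves the game.

The only rows that pay $\kappa(*)$ against the labeled probe $[z_0,z_1]$ are $(0,z_0)$ and $(1,z_1)$, so these form a union of cells. If $(0,z_0)$ were labeled, then $c_0$ would be too, as the only column against which it pays $\kappa(Z)$. The history would then be solved. This proves (i).

Exactly one payoff of $(b,x)$ is the code of a cell, and that cell is the one containing $x$. Hence (R1) gives (ii). *Q.E.D.*

PROOF OF THEOREM 1: When $T=1$, the reduced matrix is $u$, so Lemma 1 applies to every rule. Under Nash's rule, $V(gh)=V(h)$ for every symmetry $g$. Thus $W_h$ is invariant under $G_h$, the orbits of $G_h$ are compatible with it, and Lemma 1 applies for every horizon.

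Now let $T\ge2$, and let $N$ be stable and weakly self-enforcing. Let $x\ne x'$ share a cell of $N(u,h)$. In view of (R3), it suffices to find $g\in G_h$ with $gx=x'$. We may assume that $x$ and $x'$ are rows; otherwise interchange the players' roles in the twin games.

The idea is to apply Lemma 3 repeatedly, each time to the twin game just constructed, while following two copies of $u$. We build games $v_k$ with partitions $P_k$, each assigned by $N$ at some history. We also build injections $e_k,e'_k$ from the actions of $u$ to those of $v_k$, taking rows to rows and columns to columns, and an injective recoding $f_k$ of the payoffs of $u$. For each $e\in\{e_k,e'_k\}$ they will satisfy

$$v_k(e(i),e(j))=f_k(u(i,j))\quad\text{for all }i,j,\tag{2}$$

and

$$\text{no other entry in a row }e(i)\text{ or column }e(j)\text{ is in the range of }f_k.\tag{3}$$

Start with $v_0=u$ and $P_0=N(u,h)$, and let $e_0,e'_0,f_0$ be identity maps. Say that $y$ is *$k$-matched with* $y'$ if $e_k(y)$ and $e'_k(y')$ share a cell of $P_k$. Thus $x$ is 0-matched with $x'$.

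Whenever some row is $k$-matched with a row, $P_k$ is *balanced*: each cell contains equally many images under $e_k$ and under $e'_k$. Indeed, the two rows' images have equally many entries in the range of $f_k$ against each column cell. By (2) and (3), these numbers count the two kinds of images in that cell. The column cells are therefore balanced. In particular some pair of columns is matched, and the same argument then applies to the row cells.

To pass from $k$ to $k+1$, take a row $y$ that is $k$-matched with a row $y'$ through a cell $Z$ with at least two elements. Let $v_{k+1}=\Gamma(v_k,P_k,Z)$, and let $P_{k+1}$ be its partition after the outcome $(\text{wait},[e_k(y),e'_k(y')])$. Put

$$e_{k+1}=(0,e_k(\cdot)),\qquad e'_{k+1}=(1,e'_k(\cdot)),\qquad f_{k+1}=\kappa\circ f_k .$$

Properties (2) and (3) persist. By Lemma 3(ii), every $(k+1)$-matched pair is $k$-matched, and the partition of $A$ induced by $P_{k+1}$ through $e_{k+1}$ refines the one induced by $P_k$ through $e_k$. By Lemma 3(i), $y$ is alone in the new induced partition, and it is $(k+1)$-matched with $y'$ and with nothing else. In particular, $P_{k+1}$ is balanced.

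Take the first step with $(y,y')=(x,x')$. Thereafter, as long as some row $y$ is not alone in the induced partition of $A$, use balance to choose a row $y'$ matched with it, and take another step. Each such step strictly refines the induced partition. The process therefore stops at some $K\ge1$ at which no cell contains the $e_K$-images of two rows.

By balance, each row $i$ is now $K$-matched with exactly one row $gi$, and $g$ permutes $A$. For each column $j$, choose a column $gj$ with which it is $K$-matched. Compare the columns $e_K(j)$ and $e'_K(gj)$ against the cell that contains $e_K(i)$ and $e'_K(gi)$. Each has exactly one entry there in the range of $f_K$. Compatibility and (2) give

$$u(i,j)=u(gi,gj)\quad\text{for all }i,j .$$

Since the columns of $u$ are distinct, $g$ is injective on $B$, and hence is a symmetry.

Every action is $K$-matched, and therefore 0-matched, with its image under $g$. So $g$ preserves every cell of $N(u,h)$, and by (R2) it belongs to $G_h$. Finally, $x$ is 1-matched only with $x'$, so $gx=x'$. *Q.E.D.*

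Some condition linking different games is needed for uniqueness. Consider the 7 × 7 game in which Row chooses one of Section 2's roads, Column chooses a site, and the payoff is 1 if the site is an end of the road and 0 otherwise. After any opening, the players can earn 1 in every remaining stage by repeating the road and choosing one of its ends. The initial reduced matrix is thus $u$ plus a constant. By Lemma 1, Nash's rule remains self-enforcing if its initial partition in this one game is replaced by $\{A,B\}$.

## 5. COMPUTING SELF-ENFORCING RULES

Crawford and Haller's partitions are easy to compute, whereas no polynomial-time method is known for Nash's. This section asks whether some rule, stable or not, is both easy to compute and self-enforcing. Payoffs are now assumed rational.

THEOREM 2: *Fix a rational $a\in(0,1)$.*

*(a) Let $T=\infty$. If the initial partitions of some weakly self-enforcing rule can be computed in polynomial time, then graph isomorphism can be decided in polynomial time. Conversely, if graph isomorphism can be decided in polynomial time, then Nash's rule can be computed in polynomial time.*

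*(b) For each fixed finite $T$, some self-enforcing rule can be computed in polynomial time.*

REMARKS: Part (a) assumes nothing about the rule's later partitions beyond (R1)–(R3). Its force is that *every* repair of the definition must pay the computational price of Nash's. The rule in part (b) applies Crawford and Haller's definition to the reduced matrices as well as to $u$. The exponent of its running time grows with $T$.

PROOF: Part (b) is proved in the Appendix. For the converse in (a), two actions share an orbit of $G_h$ exactly when two edge-colored bipartite graphs are isomorphic. Each graph represents $u$, with the played actions individually marked and one of the two actions marked as well. Isomorphism of colored graphs reduces in the standard way to graph isomorphism.

For the direct statement, let $X$ and $X'$ be disjoint graphs with $n\ge2$ vertices each, and number the vertices of $X$ from 1 to $n$. We construct a probing game in which the quickest way to label the prizes is to exhibit an isomorphism from $X$ onto $X$ or $X'$.

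*Slots and pieces.* There is a *slot* for each $(i,j)\in\{1,\dots,n\}^2$. A *piece* for that slot is an ordered pair $(v,w)$ of vertices, both in $X$ or both in $X'$, that are equal, adjacent, or distinct and nonadjacent according as $i$ and $j$ are in $X$.

A *joint* is an ordered pair of slots of the form $((i,j),(i,j+1))$ or $((i,j),(i+1,j))$. The piece $(v,w)$ has *mark* $v$ at joints of the first form and mark $w$ at joints of the second. A choice of one piece for every slot *fits* if the marks agree at every joint.

A fitting choice puts a piece $(f(i),f'(j))$ in slot $(i,j)$, for some maps $f$ and $f'$. The diagonal slots force $f=f'$. The others then make $f$ an isomorphism from $X$ onto $X$ or onto $X'$. The identity map gives one fitting choice.

*Variables.* Number the joints $c=1,\dots,J$. For each joint $c$ and vertex $z$ of $X\cup X'$, introduce binary variables $x_{c,z}$, $y_{c,z}$, and $s_c$, and the equation

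$$x_{c,z}+y_{c,z}+s_{c-1}+s_c=0\pmod 2,\tag{4}$$

where $s_0$ is omitted. The *type* of a variable is its name with $z$ deleted.

A piece in a slot *exposes* one variable for each joint $c$ containing that slot. If its mark at $c$ is $z$, it exposes $x_{c,z}$ when the slot is the first of the joint, and $y_{c,z}$ when it is the second. A piece thus exposes at most four variables, all of different types.

*The game.* Column's actions are wait and the pairs $(\xi,b)$, where $\xi$ is a variable and $b\in\{0,1\}$. His prize actions are $(s_J,0)$ and $(s_J,1)$. Row has two prize actions and two other kinds of action:

- A *probe* consists of a slot, a piece for it, and an assignment $\beta$ of values to the variables that the piece exposes.
- A *check* consists of a joint $c$, a vertex $z$, and an assignment $\beta$ to the variables of the corresponding equation (4) that satisfies it.

Probes against wait pay 0, and prize actions with the same index pay 1. If a probe or check assigns a value to $\xi$, then against $(\xi,b)$ it pays

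$$\kappa(\ell,\ \text{type of }\xi,\ \beta(\xi)+b).$$

Here $\ell$ is the probe's slot or the check's joint, addition is modulo 2, and $\kappa$ is an injection into the integers below $-L$. Every other outcome pays $-L$.

No code occurs twice in a row, and each probe or check can be recovered from its payoffs. Since every variable occurs in a check, it follows that there are no identical actions. The game has $O(n^4)$ actions and can be written down in polynomial time.

*When the game is solved.* Say that a safe history *covers* joint $c$ if, for some $z$, its probes expose both $x_{c,z}$ and $y_{c,z}$. We claim that, under any rule, a safe history is solved if and only if it covers every joint.

Suppose it covers every joint. Because no code is repeated in a row, a labeled probe or check labels both columns of each of its variables. The columns of all exposed variables are therefore labeled. We show by induction on $c$ that those of $s_c$ are labeled too.

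Choose $z$ with $x_{c,z}$ and $y_{c,z}$ exposed, and consider a check for $(c,z)$. Any row in its cell has the same payoffs against the labeled columns of $x_{c,z}$, $y_{c,z}$, and, if $c>1$, $s_{c-1}$. Such a row must be a check for $(c,z)$ that gives those variables the same values. By (4), it gives $s_c$ the same value as well. The check is therefore labeled, and so are the columns of $s_c$. Taking $c=J$ shows that the history is solved.

Suppose instead that joint $c$ is not covered. Define an assignment $t$ by setting $s_c,\dots,s_J$ equal to 1, setting one unexposed member of $\{x_{c,z},y_{c,z}\}$ equal to 1 for each $z$, and setting all other variables to 0. This satisfies every equation (4). Add $t$ to every assignment $\beta$, replace each $(\xi,b)$ by $(\xi,b+t(\xi))$, and exchange Row's prize actions. The result is a symmetry that fixes the history and exchanges the prizes. By (R3), the history is unsolved. This proves the claim.

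*The test.* Covering every joint requires a probe for every slot. With exactly $n^2$ probes, it requires that their pieces fit. Hence $\tau=n^2$. By Lemma 2, under a weakly self-enforcing rule some attainable combination opens only with probes whose pieces belong to fitting choices.

If $X$ and $X'$ are not isomorphic, all such pieces lie in $X$. Some initial cell then consists entirely of probes with pieces in $X$.

If they are isomorphic, exchanging them by an isomorphism induces a symmetry of the game, since $\kappa$ does not refer to vertices. By (R3), every initial cell that contains a probe with a piece in $X$ then contains one with a piece in $X'$.

Inspecting the initial partition therefore decides whether $X$ and $X'$ are isomorphic. *Q.E.D.*

## 6. RELATED WORK

Much of the work that follows Crawford and Haller takes a group of relabelings as its starting point. Examples are Blume's (2000) theory of partial languages, Kuusisto and Rönnholm's (2020) analysis of coordination times, and the "other-play" method of Hu et al. (2020). Emmons et al. (2022) prove, for groups of player symmetries in common-payoff games, that even locally optimal symmetric profiles are equilibria. These papers assume the group structure. Theorem 1 derives it from stability and the requirement that optimal play be an equilibrium.

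The closest work on the choice of definition is Alós-Ferrer and Kuzmics (2013), who relate Crawford and Haller's notion to Nash's within a general framework for normal-form games. No novelty is claimed here for the fact that the two notions differ. What appears to be new is that the difference invalidates the equilibrium theorem once there is a second stage, together with the two theorems on possible repairs.

Goyal and Janssen (1996) raise a separate objection, that the use of precedent itself presupposes a convention; our results take that convention as given. Bacharach (1993) and Blume and Gneezy (2010) study coordination between players who may perceive different features of their options.

Several of our tools come from the study of graph isomorphism. The coarsest compatible partition is the output of color refinement, which Grohe et al. (2014) develop for matrices. Labeling one element at a time and refining is the method of McKay (1981), and the last part of the proof of Theorem 1 follows that pattern. The checks in Section 5 are the parity gadgets of Cai, Fürer, and Immerman (1992). Arvind et al. (2016) use related gadgets to show that choosing which vertices to label is hard. The way a joint reveals one bit only when its marks agree is a conditional disclosure of a secret, in the sense of Gertner et al. (2000).

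Tewolde et al. (2025) show that computing the symmetry group of a game is polynomial-time equivalent to graph isomorphism, for which Babai (2016) gives a quasipolynomial algorithm. Their lower bound concerns Nash's definition. Theorem 2(a) applies to every rule under which optimal play in the infinitely repeated game is an equilibrium, including rules that never compute the group.

## APPENDIX

This Appendix verifies the remark on the Weisfeiler–Leman hierarchy and proves Theorem 2(b).

**A. The pebble rules.** Fix $d\ge2$, a game $u$, and a history $h$. A *position* is a list of at most $d$ pairs of actions. It is *legal* if these pairs, together with the identity on the played actions, form an injective map that takes rows to rows and columns to columns and preserves payoffs.

In each round, Spoiler may remove pairs, and must leave fewer than $d$. Duplicator then names a permutation $\varphi$ of $A\cup B$, and Spoiler adds a pair $(y,\varphi y)$ of his choice. Duplicator wins if every position is legal. This is Hella's (1996) bijective game, which corresponds to the $(d-1)$-dimensional Weisfeiler–Leman test.

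Put $x$ and $x'$ in the same cell if Duplicator can win from the position $(x,x')$. Inverting and composing strategies shows that this is an equivalence relation. Conditions (R2) and (R3) are immediate. Any part of a winning position is winning, so the permutations named by a winning strategy preserve cells. The one named at the position $(x,x')$ also carries the payoffs of $x$ to those of $x'$, which gives (R1).

The rule is stable. In a compound game, Duplicator plays one pebble game for each copy of $u$, and on each option she names the product of the permutations for the copies that it uses. This preserves options, equalities, and relations, and hence payoffs. She therefore wins from any two actions with the same option.

The rule is not Nash's. By Cai, Fürer, and Immerman (1992), for each $d$ there are nonisomorphic connected vertex-colored graphs $X$ and $X'$ between which Duplicator wins the analogous $d$-pebble game. Let $u$ be the adjacency matrix of their disjoint union, with the colors recorded on the diagonal as numbers greater than 1. Using her strategy on $X$ and its inverse on $X'$, Duplicator wins from some position pairing a row of $X$ with a row of $X'$. But the symmetries of $u$ are the automorphisms of the union, and none of these takes a vertex of $X$ into $X'$.

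**B. Proof of Theorem 2(b).** We define a recursive procedure that takes a history $h$ and an inherited partition $P$, and returns a partition and a value. Let $P^0$ be the coarsest refinement of $P$ that is compatible with $u$ and labels the played actions. If $h$ has length at least $T$, return $P^0$ and the value 0.

Otherwise, given $P^k$, call the procedure on every history $(h,i,j)$ with inherited partition $P^k$. Use the returned values to form a reduced matrix $W$. Let $P^{k+1}$ be the coarsest refinement of $P^k$ compatible with both $u$ and $W$. When $P^{k+1}=P^k$, stop, and return this partition together with the maximum in (1) computed from $W$.

Let $N(u,h)$ be the partition returned when the inherited partition is that of the preceding history, or $\{A,B\}$ if $h$ is empty. Conditions (R1) and (R2) hold by construction.

For (R3), note that the procedure commutes with symmetries of $u$. By induction on the length of $h$, the orbit partition of $G_h$ refines the inherited partition. It is compatible with $u$ and labels the played actions, so it refines $P^0$. If it refines $P^k$, then $W$ is invariant under $G_h$, so it is compatible with $W$ and also refines $P^{k+1}$.

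By backward induction, the returned values are the values $V(h)$ of this rule. The stopping condition therefore makes $N(u,h)$ compatible with $W_h$, and Lemma 1 shows that the rule is self-enforcing.

Each call makes at most $(|A|+|B|)\,|A||B|$ recursive calls, and the recursion has depth at most $T$. The lengths of the numbers grow by at most a polynomial factor per level. For fixed $T$, the running time is polynomial. *Q.E.D.*

## REFERENCES

ALÓS-FERRER, C., AND C. KUZMICS (2013): "Hidden Symmetries and Focal Points," *Journal of Economic Theory*, 148, 226–258.

ARVIND, V., F. FUHLBRÜCK, J. KÖBLER, S. KUHNERT, AND G. RATTAN (2016): "The Parameterized Complexity of Fixing Number and Vertex Individualization in Graphs," *Proceedings of MFCS 2016*.

BABAI, L. (2016): "Graph Isomorphism in Quasipolynomial Time," *Proceedings of STOC 2016*, 684–697.

BACHARACH, M. (1993): "Variable Universe Games," in *Frontiers of Game Theory*, ed. by K. Binmore, A. Kirman, and P. Tani. Cambridge, MA: MIT Press.

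BLUME, A. (2000): "Coordination and Learning with a Partial Language," *Journal of Economic Theory*, 95, 1–36.

BLUME, A., AND U. GNEEZY (2010): "Cognitive Forward Induction and Coordination without Common Knowledge: An Experimental Study," *Games and Economic Behavior*, 68, 488–511.

CAI, J.-Y., M. FÜRER, AND N. IMMERMAN (1992): "An Optimal Lower Bound on the Number of Variables for Graph Identification," *Combinatorica*, 12, 389–410.

CRAWFORD, V. P., AND H. HALLER (1990): "Learning How to Cooperate: Optimal Play in Repeated Coordination Games," *Econometrica*, 58, 571–595.

EMMONS, S., C. OESTERHELD, A. CRITCH, V. CONITZER, AND S. RUSSELL (2022): "For Learning in Symmetric Teams, Local Optima are Global Nash Equilibria," *Proceedings of ICML 2022*; arXiv:2207.03470.

GERTNER, Y., Y. ISHAI, E. KUSHILEVITZ, AND T. MALKIN (2000): "Protecting Data Privacy in Private Information Retrieval Schemes," *Journal of Computer and System Sciences*, 60, 592–629.

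GOYAL, S., AND M. JANSSEN (1996): "Can We Rationally Learn to Coordinate?" *Theory and Decision*, 40, 29–49.

GROHE, M., K. KERSTING, M. MLADENOV, AND E. SELMAN (2014): "Dimension Reduction via Colour Refinement," *Proceedings of ESA 2014*.

HELLA, L. (1996): "Logical Hierarchies in PTIME," *Information and Computation*, 129, 1–19.

HU, H., A. LERER, A. PEYSAKHOVICH, AND J. FOERSTER (2020): "'Other-Play' for Zero-Shot Coordination," *Proceedings of ICML 2020*.

KUUSISTO, A., AND R. RÖNNHOLM (2020): "Optimal Protocols for the Most Difficult Repeated Coordination Games," arXiv:2004.07381.

MCKAY, B. D. (1981): "Practical Graph Isomorphism," *Congressus Numerantium*, 30, 45–87.

NASH, J. (1951): "Non-Cooperative Games," *Annals of Mathematics*, 54, 286–295.

TEWOLDE, E., B. H. ZHANG, C. OESTERHELD, T. SANDHOLM, AND V. CONITZER (2025): "Computing Game Symmetries and Equilibria That Respect Them," *Proceedings of AAAI 2025*; arXiv:2501.08905.
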